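# Whether Unlabeled Data Helps Can Be Independent of ZFC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Darnstädt, Simon and Szörényi proved that unlabeled data can make an infinite label complexity finite. We ask whether it is always provable, one way or the other, that unlabeled data helps. We consider a real-valued version of their class of literals, under an explicit family of product distributions. A semi-supervised learner needs $O(1/\varepsilon^2+\log(1/\delta)/\varepsilon)$ labels for it. Under the Continuum Hypothesis, a supervised learner is as good as the best learner that knows the distribution. In another model of set theory, no finite number of labels suffices for supervised learning. In between, for fixed $\varepsilon\le1/4$, $\delta\le1/2$ and all large $k$, the supervised label complexity is of order $k/\varepsilon$ when $\aleph_k$ random reals are added to a model of GCH. These statements follow from upper and lower bounds, proved in ZFC, in terms of the largest dimension in which a strong form of Fubini's theorem holds. Learners are arbitrary, possibly improper, maps from samples to Borel hypotheses. They need not be computable or Borel, and the supervised learners we construct are not.

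**Keywords and phrases** sample complexity, semi-supervised learning, independence, Fubini's theorem

## 1 Introduction

A PAC-learner receives random instances, drawn from a distribution $P$ and labeled by a target from a known class $C$. With probability greater than $1-\delta$, it must return a hypothesis of error less than $\varepsilon$. A semi-supervised learner also receives unlabeled instances. What is known about the resulting saving of labels includes the following:

- For some simple classes on the line, the saving is at most a constant factor [3].
- Building on [9], Darnstädt, Simon and Szörényi [8] gave a family of product distributions under which the Boolean literals are learnable with unlabeled data, but not without.
- For $n$ literals, the gap is of order $\log n$ [12]. A weaker benchmark, which a supervised learner can always approach, is studied in [10].

The lower bounds in [8, 12] let an adversary choose the target and the distribution at random. The learner's error is then averaged in two orders, once with the task fixed and once with the sample fixed. This use of Fubini's theorem is harmless on the countable domain of [8]. We ask what happens once the attributes are real numbers. Do the axioms of set theory still determine whether unlabeled data helps, and by how much?

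Independence results are known in learning theory, but they do not cover this question:

- The closest one is due to Ben-David, Hrubeš, Moran, Shpilka and Yehudayoff [2]. In their EMX problem, a learner must output a *finite* set that carries most of a finitely supported distribution on $[0,1]$. This is possible iff $2^{\aleph_0}<\aleph_\omega$. Independence was later shown for proper multiclass learning [1] and for deterministic proper positive-only learning [4]. These results restrict the learner's output, and they concern uncountable classes.
- Pestov [18] studies learning under non-atomic measures with the help of Martin's Axiom. The difficulty there also comes from uncountable classes. Caro [6] obtains undecidability by coding logical statements into the class.
- Lechner and Ben-David [17] prove in ZFC that learning under a family of distributions has no finitary characterization.

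We obtain independence for *improper binary classification*, with a countable class for learnability and with finite classes for the number of labels.

### Main Results:

Let $X_n=[0,1)^n$ and $X=\bigcup_{n\ge2}X_n$. As in [8], let $p_i=1/\log(3+i)$, with binary logarithms. The class $C$ consists of $c_0=\emptyset$ and the literals
$$c_i=\{x\in X:\ x\text{ has an }i\text{-th coordinate and }x_i<p_i\},\qquad i\ge1 .$$
For $t\in[n]$, let $\mathcal P_{n,t}$ be the set of product distributions on $X_n$ such that

- the $t$-th factor has finite support and gives mass $1/2$ to $[0,p_t)$;
- all other factors are uniform.

Put $\mathcal P_n=\bigcup_t\mathcal P_{n,t}$ and $\mathcal P=\bigcup_n\mathcal P_n$. In short, one attribute is discrete and its literal is a fair coin.

Learners are arbitrary maps from samples to Borel hypotheses (see Section 2.2). We write $m^A_P(\varepsilon,\delta)$ for the number of labels that learner $A$ needs for $C$ under $P$, and $m_P(\varepsilon,\delta)$ for the number needed when $P$ is known. The supervised label complexity is
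$$M(\varepsilon,\delta)=\min_A\ \sup_{P\in\mathcal P}m^A_P(\varepsilon,\delta),$$
where $A$ ranges over supervised learners. We define $M_n$ in the same way from $\mathcal P_n$, so $M_n\le M$.

A *null cover* of $[0,1)^k$ is a cover by sets $W_1,\dots,W_k$ such that every line parallel to the $i$-th axis meets $W_i$ in a set of one-dimensional measure zero. By Fubini's theorem, these sets cannot all be measurable. Define the *Fubini number*
$$\varphi=\sup\{k:\ [0,1)^k\text{ has no null cover}\}\in\{1,2,\dots,\infty\}.$$
The first two theorems are proved in ZFC.

▶ **Theorem 1.** *Let $0<\varepsilon<1$ and $0<\delta\le1/2$.*

1. *A semi-supervised learner learns $C$ under every $P\in\mathcal P$ from $O(1/\varepsilon^2+\log(1/\delta)/\varepsilon)$ labeled examples. For $P\in\mathcal P_n$ it uses $O(\log(n/\delta))$ unlabeled examples.*
2. *If $\varphi=1$, there is a supervised learner $A$ with $m^A_P(\varepsilon,\delta)\le\max\{1,m_P(\varepsilon,\delta)\}$ for every $P\in\mathcal P$.*
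3. *If $\varphi<\infty$, then $M(\varepsilon,\delta)=O(1/\varepsilon^2+\varphi\log(1/\delta)/\varepsilon)$.*

▶ **Theorem 2.** *For all $0<\varepsilon<1/2$ and $0<\delta<1$ there is an $m_0$ such that the following holds for $m\ge m_0$ and $n\ge m^{3m}$:*
$$\varphi\ge\frac{100\,\varepsilon\, m}{(1-\delta)(1-2\varepsilon)}\quad\Longrightarrow\quad M_n(\varepsilon,\delta)>m .$$

Thus $C$ is learnable under $\mathcal P$ without unlabeled data if and only if $\varphi<\infty$. Since every value of $\varphi$ is consistent, we obtain:

▶ **Theorem 3.** *If ZFC is consistent, then it is consistent with each of the following statements.*

1. *A supervised learner $A$ satisfies $m^A_P(\varepsilon,\delta)\le\max\{1,m_P(\varepsilon,\delta)\}$ for all $P\in\mathcal P$, $\varepsilon<1$ and $\delta\le1/2$.*
2. *$M(\varepsilon,\delta)=\infty$ for all $\varepsilon<1/2$ and $\delta<1$.*
3. *$k/(400\varepsilon)\le M(\varepsilon,\delta)\le O(k\log(1/\delta)/\varepsilon)$, for any given $\varepsilon\le1/4$, $\delta\le1/2$ and integer $k\ge k_0(\varepsilon,\delta)$.*

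We add some comments:

- For large $\varphi$, the supervised learner pays what it would pay for a class of VC-dimension $\varphi$. The semi-supervised bound does not involve $\varphi$.
- On $X_n$ the class has only $n+1$ concepts. For fixed $\varepsilon<1/2$ and $\delta$, ZFC proves $M_n=O(\log n)$. We have $M_n=O(1)$ if $\varphi=1$, and $M_n=\Omega(\log n/\log\log n)$ if $\varphi=\infty$. So ZFC leaves open almost the whole possible range, even for finite classes.
- Theorem 1(1) is an adaptation of [8, Lemma 15]. Theorem 1(3) uses the leave-one-out argument of [2], with null sets in place of finite sets. The main new step is Theorem 2, an adversary argument that uses only about $\varepsilon m$ independent blocks of continuous randomness and never integrates jointly over all of them.
- As in [2] (see [13]), it matters that learners need not be Borel maps. We return to this in Section 4.

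## 2 Definitions, Notations and Facts

We write $[n]=\{1,\dots,n\}$, $\oplus$ for symmetric difference, and $\mathbb I(\cdot)$ for indicators. Sets are identified with their indicator functions.

### 2.1 Prerequisites from Set Theory and Probability Theory

A null cover of $[0,1)^k$ gives one of $[0,1)^{k+1}$: take the sets $W_i\times[0,1)$ and $\emptyset$. Hence $[0,1)^k$ has a null cover exactly when $k>\varphi$. The statement $\varphi\ge2$ is Freiling's axiom of symmetry for null sets [11]. Higher-dimensional Fubini principles were studied by Shipman [19]. We use two known results.

▶ **Lemma 4** ([16]). *Let $k\ge0$. A set $Y$ has cardinality at most $\aleph_k$ iff $Y^{k+1}$ can be covered by sets $W_1,\dots,W_{k+1}$ such that every line in direction $i$ meets $W_i$ in a countable set.*

▶ **Lemma 5** (see [15]). *Let $\kappa$ be an uncountable successor cardinal. After adding $\kappa$ random reals to a model of GCH, we have $2^{\aleph_0}=\kappa$, and some $Y\subseteq[0,1)$ of cardinality $\kappa$ meets every null set in a countable set.*

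▶ **Corollary 6.** *The Continuum Hypothesis implies $\varphi=1$. In the model of Lemma 5, $\varphi=k$ if $\kappa=\aleph_k$ with $1\le k<\infty$, and $\varphi=\infty$ if $\kappa=\aleph_{\omega+1}$.*

**Proof.** If $2^{\aleph_0}\le\aleph_k$, then Lemma 4 gives a null cover of $[0,1)^{k+1}$, so $\varphi\le k$. Now let $Y$ be as in Lemma 5, with $|Y|\ge\aleph_k$. A null cover of $[0,1)^k$ would restrict to a cover of $Y^k$ with countable sections. Lemma 4 would then give $|Y|\le\aleph_{k-1}$. So $\varphi\ge k$. ◀

The next lemma supplies an expectation for non-measurable functions. It is a relative of the known equivalences between Fubini-type statements and the non-existence of paradoxical sets [7, 11]. We do not claim the use of the law of large numbers for this purpose as new.

▶ **Lemma 7.** *Let $k\le\varphi$ and $\Omega=\Omega_1\times\dots\times\Omega_k$, where each $\Omega_i$ is a finite-dimensional unit cube with Lebesgue measure. There is a monotone linear functional $\mathbb E^*$ on all bounded functions $f:\Omega\to\mathbb R$, with $\mathbb E^*1=1$, such that*
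$$\mathbb E^*f=\mathbb E^*\Big[\int f\,d\omega_i\Big]\tag{1}$$
*whenever $f$ is Borel in $\omega_i$ for every value of the other variables.*

**Proof.** Let $\mathcal L_i$ be the space of bounded functions that, for every value of the other variables, are Borel in $\omega_i$ with integral zero. We claim that $\sup f\ge0$ for all $f\in\mathcal L_1+\dots+\mathcal L_k$.

Suppose instead that $f_1+\dots+f_k\le-\gamma<0$ everywhere, with $f_i\in\mathcal L_i$. View a sequence $(\omega^{(l)})_{l\ge1}$ in $\Omega$ as a point of $\Omega_1^{\mathbb N}\times\dots\times\Omega_k^{\mathbb N}$. Let $W_i$ be the set of sequences for which $\frac1L\sum_{l\le L}f_i(\omega^{(l)})$ does not tend to $0$. The sets $W_i$ cover the product.

Fix all components except the $i$-th. Then the terms $f_i(\omega^{(l)})$ are independent, uniformly bounded and centered. By the strong law of large numbers, this section of $W_i$ is null. Each $\Omega_i^{\mathbb N}$ admits a measure-preserving Borel isomorphism onto $[0,1)$ [14, Theorem 17.41]. So $[0,1)^k$ has a null cover, contradicting $k\le\varphi$.

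By the claim, the zero functional on $\mathcal L_1+\dots+\mathcal L_k$ is dominated by the sublinear functional $\sup$. Let $\mathbb E^*$ be a Hahn–Banach extension. Then $\inf f\le\mathbb E^*f\le\sup f$ for all $f$, which gives monotonicity and $\mathbb E^*1=1$. Finally, (1) holds because $f-\int f\,d\omega_i\in\mathcal L_i$. ◀

### 2.2 Prerequisites from Learning Theory

A *supervised learner* is any map that takes $\varepsilon,\delta$, a labeled sample and a seed $\rho\in[0,1)$, and returns a Borel set $h\subseteq X$. Draw the instances $\vec x$ from $P^m$, label them by $c$, and draw $\rho$ uniformly. The learner *succeeds on $(c,P)$ with $m$ examples* if the set of pairs $(\vec x,\rho)$ for which $P(h\oplus c)<\varepsilon$ contains a Borel set of probability greater than $1-\delta$. This is the usual requirement whenever that set is measurable.

We let $m^A_P(\varepsilon,\delta)$ be the least $m$ such that $A$ succeeds on $(c,P)$ for every $c\in C$ and every sample size at least $m$. Then $m_P=\min_Am^A_P$. A *semi-supervised learner* may also draw unlabeled examples from $P$. Any example reveals $n$.

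The following is the standard selection step (cf. [5]).

▶ **Lemma 8.** *Let $H$ be a finite set of hypotheses and $m\ge(12/\varepsilon)\ln(4|H|/\delta)$. Say that $h$ passes if it misclassifies at most $\varepsilon m/2$ of $m$ random labeled examples. With probability at least $1-\delta/4$, every $h\in H$ of error at most $\varepsilon/4$ passes, and no $h\in H$ of error at least $\varepsilon$ passes.*

**Proof.** By the multiplicative Chernoff bounds, a given $h$ violates the statement with probability at most $e^{-\varepsilon m/12}$. Apply the union bound. ◀

## 3 The Semi-supervised Versus the Purely Supervised Setting

We prove the upper bounds in Section 3.1, and the lower bound and the independence in Section 3.2.

### 3.1 Proof of Theorem 1

Let $P\in\mathcal P_{n,t}$. Put $i_0=\lceil2^{4/\varepsilon}\rceil$ and $H_0=\{c_0,\dots,c_{i_0}\}$. If $i>i_0$ and $i\ne t$, then $P(c_i)\le p_i<\varepsilon/4$. Therefore:

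(∗) Unless the target is $c_t$ and $t>i_0$, some member of $H_0$ has error at most $\varepsilon/4$.

For sets of size at most $|H_0|+1$, Lemma 8 needs $O(1/\varepsilon^2+\log(1/\delta)/\varepsilon)$ labeled examples.

**Part 1.** If $n>i_0$, let $\hat t\in\{i_0+1,\dots,n\}$ be an index whose literal is satisfied by the most unlabeled examples. Otherwise let $\hat t=0$. Suppose that $t>i_0$. Then $P(c_t)=1/2$, while all competing literals have mass at most $1/4$. By Hoeffding's inequality, $O(\log(n/\delta))$ unlabeled examples give $\hat t=t$ with probability at least $1-\delta/4$. The learner returns a member of $H_0\cup\{c_{\hat t}\}$ that passes, or $c_0$ if none does. It succeeds by (∗) and Lemma 8.

**Part 2.** Let $W_1,W_2$ be a null cover of the square, and put
$$\mathcal N(u)=\{v:\ (v,u)\in W_1\text{ or }(u,v)\in W_2\}.$$
Each $\mathcal N(u)$ is null. For all $u,v$ we have $u\in\mathcal N(v)$ or $v\in\mathcal N(u)$.

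Let $x\sim P$. Since $x_t$ takes finitely many values, almost surely $x_j\notin\mathcal N(x_t)$ for all $j\ne t$. In that case $x_t\in\mathcal N(x_j)$ for all $j\ne t$. So $t$ is almost surely the only index $i$ such that $x_j\notin\mathcal N(x_i)$ for all $j\ne i$. A single example therefore reveals $t$.

It remains to see that knowing $t$ is as good as knowing $P$. Choose $P^*\in\mathcal P_{n,t}$ minimizing $m_{P^*}(\varepsilon,\delta)$, and an optimal learner $A^*$ for $P^*$. Fix $j\ne t$. Let $\sigma(x)=(c_1(x),\dots,c_n(x))$. Let $u(x)\in[0,1)$ be the relative position of $x_j$ in whichever of $[0,p_j)$ and $[p_j,1)$ contains it.

The law of $\sigma$ is the same for all $P\in\mathcal P_{n,t}$, and $u$ is uniform and independent of $\sigma$. Use $u$ to sample from $P^*$ conditioned on the value of $\sigma$. This defines a Borel map $\tau:X_n\to X_n$ that preserves every literal and sends every $P\in\mathcal P_{n,t}$ to $P^*$.

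The learner $A$ determines $t$ from its first example. It applies $\tau$ to the instances, runs $A^*$, and returns $\tau^{-1}(h)$, where $h$ is the output of $A^*$. Since $P(\tau^{-1}(h)\oplus c)=P^*(h\oplus c)$, we obtain $m^A_P\le\max\{1,m_{P^*}\}\le\max\{1,m_P\}$.

**Part 3.** Let $k=\varphi$, and let $W_1,\dots,W_{k+1}$ be a null cover of $[0,1)^{k+1}$. For $i\in[k+1]$ and $z\in[0,1)^k$, choose a Borel null set $\mathcal N(i,z)$ containing the section of $W_i$ in direction $i$ whose other coordinates are $z$. For finite $T\subseteq[0,1)$ put
$$F(T)=\bigcup_{i\in[k+1]}\ \bigcup_{z\in T^k}\mathcal N(i,z).$$
Then $F(T)$ is a Borel null set, and it grows with $T$.

In any sequence $z_1,\dots,z_{s+1}$, at most $k$ indices $l$ satisfy $z_l\notin F(\{z_{l'}:l'\ne l\})$. Indeed, $k+1$ such entries would form a point of some $W_i$, and the $i$-th of them would lie in $F$ of the other $k$.

Let $Q$ be the $t$-th factor of $P$, and let $T$ consist of $s=\lceil2k/\varepsilon\rceil$ draws from $Q$. By symmetry, the expected $Q$-mass outside $F(T)$ is at most $k/(s+1)<\varepsilon/2$. As $Q$ has finite support, this expectation is a finite sum. By Markov's inequality, the mass is below $\varepsilon$ with probability at least $1/2$. Since $F$ is monotone, $s\lceil\log(4/\delta)\rceil$ draws raise this probability to at least $1-\delta/4$.

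The learner takes enough examples for this bound and for Lemma 8 with $H=H_0$. If some member of $H_0$ passes, it returns the first such member. Otherwise it returns the Borel set
$$h^*=\{x\in X_n:\ x_j\in F(T_j)\cap[0,p_j)\text{ for some }j\in[n]\},$$
where $T_j$ is the set of $j$-th coordinates in the sample.

The coordinates $j\ne t$ are uniform and each $F(T_j)$ is null. So $h^*$ equals $c_t\cap\{x:x_t\in F(T_t)\}$ up to a $P$-null set. In particular, the error of $h^*$ depends only on $T_t$, which almost surely takes one of finitely many values. Passing is a Borel event, so the success event is measurable.

With probability at least $1-\delta/2$, the conclusion of Lemma 8 holds and the $Q$-mass outside $F(T_t)$ is below $\varepsilon$. In that case any member of $H_0$ that passes has error below $\varepsilon$. If none passes, the target is $c_t$ by (∗), and $h^*$ has error below $\varepsilon$. ◀

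### 3.2 Proof of Theorems 2 and 3

For $u\in[0,1)$ let
$$\psi_j(1,u)=p_ju,\qquad \psi_j(0,u)=p_j+(1-p_j)u .$$
So $\psi_j(y,u)$ is a value of the $j$-th attribute whose literal equals $y$. It is uniform if $u$ is uniform and $y$ is an independent Bernoulli$(p_j)$ bit.

For a Borel set $h\subseteq X_n$, let $f_{h,t}(u)$ be the probability that $h(x)\ne c_t(x)$ when $x_t=\psi_t(y,u)$ for a fair bit $y$ and the other coordinates are uniform. This is a Borel function of $u$. Put $e_t(h)=\int_0^1f_{h,t}(u)\,du$. We first show that one hypothesis cannot serve many targets.

▶ **Lemma 9.** *Let $\nu\le n$ and $\beta>0$. At most $1/(8p_\nu\beta^2)$ indices $t\le\nu$ satisfy $e_t(h)<1/2-\beta$.*

**Proof.** Under the uniform distribution on $X_n$, let $\Delta_t=\mathbb E[h\mid c_t=1]-\mathbb E[h\mid c_t=0]$. Then $e_t(h)=(1-\Delta_t)/2$. The functions $(c_t-p_t)/\sqrt{p_t(1-p_t)}$ are centered and orthonormal. Bessel's inequality gives
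$$\sum_t p_t(1-p_t)\Delta_t^2\le\operatorname{Var}h\le1/4 .$$
Each index in question has $\Delta_t>2\beta$ and $p_t(1-p_t)\ge p_\nu/2$. ◀

**Proof of Theorem 2.** Suppose that a supervised learner succeeds with $m$ examples on every pair in $C\times\mathcal P_n$. The argument has four stages:

1. We fix parameters.
2. We build one sample that fits many learning tasks at once.
3. We show that, for each of these tasks, the hypothesis is accurate with probability almost $1-\delta$.
4. We show that it is accurate for a much smaller fraction of the tasks.

In Stages 3 and 4, "probability" refers to the functional of Lemma 7. All asymptotic statements are for $m\to\infty$ with $\varepsilon,\delta$ fixed, uniformly in $n$ and in the learner.

*Stage 1.* Put $\alpha=1-\delta$ and $w=\min\{1,4\varepsilon\}$. Define $\beta$ by $\varepsilon/w=1/2-2\beta$, so that $\beta\ge(1-2\varepsilon)/8$. Let
$$K=m^2,\quad s=m^{2m},\quad N=m^3,\quad r=2\lceil\log K\rceil,\quad g=\Big\lceil\frac{2wm}{\alpha\beta}\Big\rceil,\quad p=p_{Ks}.$$
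For large $m$ we have $Ks\le n$, $\ 1/p\le3m\log m$, and
$$r+g\le\frac{3wm}{\alpha\beta}\le\frac{96\,\varepsilon m}{(1-\delta)(1-2\varepsilon)}\le\varphi .$$

Split $[Ks]$ into $K$ *blocks* of size $s$. Choose distinct sets $B_1,\dots,B_K\subseteq[r]$ of size $r/2$. This is possible because $\binom r{r/2}\ge2^{r/2}\ge K$. None of these sets contains another.

Let $\Lambda=\{0,\dots,g\}\times[N]$. We call $a$ the *group* of $\lambda=(a,l)\in\Lambda$. Let $\mu$ be the distribution on $\Lambda$ that gives mass $1-w$ to group $0$, gives mass $w/g$ to each other group, and is uniform within each group.

*Stage 2.* The adversary has $r+g$ continuous variables,
$$\omega=(\xi_1,\dots,\xi_r,\zeta_1,\dots,\zeta_g).$$
Each is an array of numbers in $[0,1)$ indexed by $([n]\times\Lambda)\cup\{*\}$. Since $r+g\le\varphi$, Lemma 7 provides a functional $\mathbb E^*$ for these variables.

Put $\zeta_0=0$. For $B\subseteq[r]$, $j\in[n]$ and $\lambda=(a,l)$, define
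$$U^B(j,\lambda)=\zeta_a(j,\lambda)+\sum_{i\in B}\xi_i(j,\lambda)\pmod 1 .$$
For $t$ in block $b$, let $P_{t,\omega}\in\mathcal P_{n,t}$ have as its $t$-th factor the law of $\psi_t(y,U^{B_b}(t,\lambda))$. Here $y$ is a fair bit and $\lambda\sim\mu$ is independent of it.

The adversary also makes the following random choices, denoted together by $D$. They have finitely many outcomes.

- An index $t_b$ is chosen uniformly in each block $b$.
- Fair bits $y_1,\dots,y_m$ and elements $\lambda_1,\dots,\lambda_m\sim\mu$ are chosen.
- An $m\times n$ bit matrix $\Gamma$ is formed. Its columns $t_1,\dots,t_K$ are *planted*: they equal $\vec y=(y_1,\dots,y_m)$. Every other column $j$ has Bernoulli$(p_j)$ entries.

Apart from the planting, all these choices are independent.

Put $B(j)=B_b$ if $j=t_b$, and $B(j)=[r]$ if column $j$ is not planted. The $v$-th example has label $y_v$ and coordinates
$$\psi_j\big(\Gamma_{v,j},\,U^{B(j)}(j,\lambda_v)\big),\qquad j\in[n].$$
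The seed is $\rho=\sum_{i\le r}\xi_i(*)\bmod1$. The labels are correct for each of the targets $c_{t_1},\dots,c_{t_K}$.

Let $h=h(D,\omega)$ be the learner's output, restricted to $X_n$, and let
$$Z_b=\mathbb I\big(P_{t_b,\omega}(h\oplus c_{t_b})<\varepsilon\big).$$
We write $\mathbf E$ for $\mathbb E^*$ combined with the average over $D$. The latter is a finite sum, so the two commute.

*Stage 3.* We claim that, for every $b$,
$$\mathbf E Z_b\ge\alpha-\eta,\qquad\text{where }\eta=m^2/N+K(sp^m)^{-1/2}.\tag{2}$$
Note that $\eta=o(1)$, because $sp^m\ge(m/(3\log m))^m$.

For each $t$ and each $P\in\mathcal P_{n,t}$, choose a Borel set $G_P$ of pairs $(\vec x,\rho)$, of probability greater than $\alpha$, on which the learner is $\varepsilon$-accurate for $(c_t,P)$. Then
$$Z_b\ge Y_b:=\mathbb I\big((\vec x,\rho)\in G_{P_{t_b,\omega}}\big),$$
where $\vec x$ lists the instances built in Stage 2.

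For fixed $D$, the distribution $P_{t_b,\omega}$ does not depend on the variables $\xi_i$ with $i\notin B_b$. Hence $Y_b$ is jointly Borel in these variables, and (1) lets us integrate them out one after another.

Now fix all the other continuous variables, and condition on $t_b=t$. What remains is an ordinary random experiment, over the rest of $D$ and the $\xi_i$ with $i\notin B_b$, in which $P=P_{t,\omega}$ is fixed. It suffices to show that the law of $(\vec x,\rho)$ is within total variation distance $\eta$ of $P^m$ times the uniform distribution. We change the experiment in two steps.

First, replace $\rho$ and all numbers $U^{B(j)}(j,\lambda_v)$ with $j\ne t$ by fresh independent uniform numbers. The set $[r]$ and every set $B(j)$ with $j\ne t$ contain an index outside $B_b$. So, given $D$, these numbers were already independent and uniform whenever $\lambda_1,\dots,\lambda_m$ are distinct. This step therefore costs at most $m^2/N$ in total variation. After it, the indices $t_{b'}$ with $b'\ne b$ affect the sample only through $\Gamma$.

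Second, omit the planting in every block other than $b$. Given $\vec y$, the planted law of the bits of a block has density
$$R=\frac1s\sum_{j\text{ in the block}}\frac{\mathbb I(\text{column }j\text{ equals }\vec y)}{q_j}$$
with respect to the unplanted law. Here $q_j\ge p^m$ is the probability that an unplanted column $j$ equals $\vec y$. Under the unplanted law, $R$ has mean $1$ and variance at most $1/(sp^m)$. So each block costs at most $(sp^m)^{-1/2}$.

After both steps, the $t$-th coordinates are independent draws from the $t$-th factor of $P$. All other coordinates and the seed are independent and uniform. This proves (2).

*Stage 4.* For $a\in[g]$ let
$$V_{b,a}=\frac1N\sum_{l=1}^Nf_{h,t_b}\big(U^{B_b}(t_b,(a,l))\big).$$
By the definition of $P_{t_b,\omega}$, we have $P_{t_b,\omega}(h\oplus c_{t_b})\ge\frac wg\sum_{a=1}^gV_{b,a}$. So $Z_b=1$ implies $\frac1g\sum_aV_{b,a}<1/2-2\beta$. Consequently,
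$$Z_b\le\mathbb I\big(e_{t_b}(h)<1/2-\beta\big)+\frac1{\beta g}\sum_{a=1}^g\big|V_{b,a}-e_{t_b}(h)\big|.\tag{3}$$

Fix $D$, and suppose that none of $\lambda_1,\dots,\lambda_m$ lies in group $a\ge1$. Then the sample, the seed and hence $h$ do not depend on $\zeta_a$. As a function of $\zeta_a$, the quantity $V_{b,a}$ is Borel. It is an average of $N$ independent $[0,1]$-valued variables with mean $e_{t_b}(h)$. By (1),
$$\mathbb E^*\big|V_{b,a}-e_{t_b}(h)\big|\le N^{-1/2}.$$
If some $\lambda_v$ lies in group $a$, we bound this term by $1$. That happens with probability at most $wm/g$ over $D$.

Now average (3) over $b\in[K]$. Lemma 9 with $\nu=Ks$ bounds the first terms, for every $D$ and $\omega$. Together with (2), we get
$$\alpha-\eta\ \le\ \frac1K\sum_b\mathbf EZ_b\ \le\ \frac1{8p\beta^2K}+\frac{wm}{\beta g}+\frac1{\beta\sqrt N}\ \le\ \frac\alpha2+o(1).$$
The last step uses $pK\ge m/(3\log m)$ and the choice of $g$. For large $m$ this is a contradiction. ◀

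**Proof of Theorem 3.** By Corollary 6, each of $\varphi=1$, $\varphi=\infty$ and $\varphi=k$ is consistent. The first statement follows from Theorem 1(2), and the second from Theorem 2.

For the third, let $\varphi=k$ and $m=\lfloor k/(400\varepsilon)\rfloor$. Since $(1-\delta)(1-2\varepsilon)\ge1/4$, Theorem 2 gives $M\ge m+1$ once $m\ge m_0$. The upper bound follows from Theorem 1(3) once $k\ge1/\varepsilon$. ◀

## 4 Final Remarks

**Regularity of the learner.** Suppose that the learner's prediction must be a Borel function of the sample, the seed and the test instance. Then $Z_b$ is Borel, and the proof of Theorem 2 works with $Y_b=Z_b$ and the ordinary expectation in place of $\mathbb E^*$. For such learners, unlabeled data provably helps in our example.

The independence does survive the weaker demand that the prediction be measurable for the completed product measure of each $P\in\mathcal P$. If $\varphi=1$, the learner can read off $t$ as in Part 2 and select from $H_0\cup\{c_t\}$ as in Part 1. Under each $P$, this learner agrees almost surely with a Borel one. Theorem 2 covers all learners.

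**Where the gap is located.** No countable subfamily of $\mathcal P$ shows any gap, in any model. The atoms of its discrete factors form a countable set, and $t$ is almost surely the only index for which $x_t$ lies in that set. The rest of Part 2 then applies. So, when $\varphi=\infty$, unlabeled data is indispensable for $\mathcal P$ although it is useless for each countable part of $\mathcal P$.

**Open questions.** We do not know whether the value of unlabeled data can be independent of ZFC when the learner must compete on *all* distributions. It would also be interesting to determine $M(\varepsilon,\delta)$ for small values of $\varphi\ge2$, and its exact dependence on $\delta$.

## References

1. J. Asilis, S. Devic, S. Dughmi, V. Sharan, and S.-H. Teng. Proper learnability and the role of unlabeled data. arXiv:2502.10359, 2025.
2. S. Ben-David, P. Hrubeš, S. Moran, A. Shpilka, and A. Yehudayoff. Learnability can be undecidable. *Nature Machine Intelligence*, 1:44–48, 2019.
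3. S. Ben-David, T. Lu, and D. Pál. Does unlabeled data provably help? Worst-case analysis of the sample complexity of semi-supervised learning. In *COLT*, pages 33–44, 2008.
4. S. Ben-David, F. Mansouri, and A. Mehrotra. Deterministic proper positive-only learning is independent of ZFC. arXiv:2611.29737, 2026.
5. G. M. Benedek and A. Itai. Learnability with respect to fixed distributions. *Theoretical Computer Science*, 86(2):377–389, 1991.
6. M. C. Caro. From undecidability of non-triviality and finiteness to undecidability of learnability. arXiv:2106.01382, 2021.
7. K. Ciesielski and M. Laczkovich. Strong Fubini properties for measure and category. *Fundamenta Mathematicae*, 178, 2003.
8. M. Darnstädt, H. U. Simon, and B. Szörényi. Unlabeled data does provably help. In *STACS*, 2013.
9. R. M. Dudley, S. R. Kulkarni, T. J. Richardson, and O. Zeitouni. A metric entropy bound is not sufficient for learnability. *IEEE Transactions on Information Theory*, 40(3):883–885, 1994.
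10. S. Dughmi and A. F. Pour. Relatively smart: A new approach for instance-optimal learning. arXiv:2603.01346, 2026.
11. C. Freiling. Axioms of symmetry: Throwing darts at the real number line. *Journal of Symbolic Logic*, 51(1):190–200, 1986.
12. A. Golovnev, D. Pál, and B. Szörényi. The information-theoretic value of unlabeled data in semi-supervised learning. In *ICML*, 2019.
13. K. P. Hart. Machine learning and the Continuum Hypothesis. arXiv:1901.04773, 2019.
14. A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.
15. K. Kunen. Random and Cohen reals. In *Handbook of Set-Theoretic Topology*, pages 887–911. North-Holland, 1984.
16. K. Kuratowski. Sur une caractérisation des alephs. *Fundamenta Mathematicae*, 38:14–17, 1951.
17. T. Lechner and S. Ben-David. Impossibility of characterizing distribution learning – a simple solution to a long-standing problem. arXiv:2304.08712, 2023.
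18. V. Pestov. PAC learnability under non-atomic measures: A problem by Vidyasagar. arXiv:1105.5669, 2011.
19. J. Shipman. Cardinal conditions for strong Fubini theorems. *Transactions of the AMS*, 321(2):465–481, 1990.
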